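\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Last-Iterate Convergence\\ for Clipped Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under heavy-tailed gradient noise, clipping gives stochastic gradient descent high-probability guarantees with a logarithmic dependence on the failure probability. Liu (2026) proved that the best such rates known for averaged iterates also hold for the last iterate. The result covers convex and strongly star-convex composite objectives, both Lipschitz and smooth. We give one short, self-contained proof of all four cases, with the same stepsizes and thresholds and no loss in any problem parameter. The proof adds a constant and a squared distance to a Moreau-envelope potential and bounds the \emph{relative} change of the sum. A power of this sum grows in expectation by at most a fixed factor per step, and Markov's inequality gives the result. We need no stopping time, no preliminary bound on the iterates, and no martingale concentration theorem.
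\end{abstract}

\section{Introduction}

Stochastic gradient methods usually return their last iterate, although the classical analysis bounds the error of an average. A second difficulty arises when the gradient noise has only a finite $p$-th moment for some $p\in(1,2]$. To obtain a bound that is logarithmic in the inverse failure probability $1/\delta$, one then clips each stochastic gradient before using it. The resulting method is Clipped-SGD.

Liu \cite{liu} recently handled both difficulties. After $T$ steps, the last iterate of Clipped-SGD has an objective gap with leading term $O((\ln(1/\delta)/T)^{1-1/p})$ for convex objectives and $O((\ln(1/\delta)/T)^{2-2/p})$ for strongly star-convex ones. These results allow constraints and a regularizer, and they distinguish the size of the noise in one direction from its total size.

The proof in \cite{liu} uses fourteen lemmas, several of them imported from \cite{refined}. Much of the work deals with a circularity. Concentration of the accumulated error requires bounds on the trajectory, while those bounds require concentration of the error. The related proofs in \cite{jiang,peng} meet the same obstacle and resolve it by stopping the process. This suggests a question:
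\begin{center}
\emph{Can the last-iterate rates be proved without first bounding the trajectory?}
\end{center}

\subsection{Our Contributions}

We show that they can.
\begin{itemize}
\item We prove all four main theorems of \cite{liu} for the original parameter choices (Theorems \ref{t1}--\ref{t4}, numbered as there). They follow by substitution into one statement, Proposition \ref{master}. Its proof uses three short lemmas, all proved here, including the clipping estimates.
\item The main simplification is to divide the one-step inequality by the current potential. The normalized error then satisfies the same bounds wherever the iterate is. This removes the circularity, even when the clipping threshold grows with the distance traveled.
\item Two small improvements come with the proof. The failure probability is $\delta/3$ in place of $\delta$ or $2\delta$, and the term $\mu D^2/T^3$ in Theorem \ref{t3} becomes $\mu D^2/T^6$.
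\end{itemize}

\subsection{Related Work}

We first compare the existing proofs, and then identify the ideas that we borrow.

\paragraph{Last-iterate bounds with clipping.}
Liu \cite{liu} starts from the comparator sequence of Zamani and Glineur \cite{zg} and Liu and Zhou \cite{lz}. The analysis normalizes by running maxima, sums by parts, and bounds the martingale, quadratic and bias terms separately. The smooth convex case needs a further argument that confines the iterates to a ball. The strongly star-convex cases need a separate concentration analysis for the first half of the run.

Jiang, Bai and Li \cite{jiang} obtain the general convex rates under the classical one-parameter noise assumption. Their proof for smooth objectives uses the same comparators, a stopping time and three concentration events, and then shows that stopping does not occur. Peng, Tang and Jia \cite{peng}, whose main subject is an unknown horizon, work with one potential and one stopped Freedman inequality. They treat smooth unconstrained convex problems under the classical assumption. Our proof dispenses with the comparator sequence, the stopping argument and Freedman's inequality, and covers the full setting of \cite{liu}.

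\paragraph{Moreau envelopes.}
Davis and Drusvyatskiy \cite{dd} used a fixed Moreau envelope as a potential for stochastic methods. An envelope whose parameter is proportional to the remaining stepsize sum appears in Grimmer and Shen \cite{gs}. Condat and Richt\'arik \cite{cr} made it the potential itself and obtained exact last-iterate bounds in expectation for smooth composite problems. The envelope part of our Lemma \ref{potential} is a version of their one-step inequality with nonsharp constants. In this form it also covers Lipschitz objectives, and one convex combination, of the kind used in \cite{zg}, replaces their sum-of-squares certificate.

\paragraph{High-probability analysis.}
Bounds on clipped iterates are often proved by induction over events, as in \cite{sadiev}. Closer to our argument, Nguyen et al.\ \cite{nguyen} analyze averaged iterates through an exponential supermartingale normalized by the running maximum of the distance to a solution. Propagating a moment of order $\ln(1/\delta)$ is familiar from random matrix products \cite{huang} and linear stochastic approximation \cite{durmus}. The directional clipping estimates that we rederive in Lemma \ref{clip} are, up to constants and centering, due to Liu \cite{refined}.

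\section{Preliminary}

\paragraph{Notation.}
The norm is Euclidean, $[T]=\{1,\dots,T\}$, and $\nabla f(x)$ denotes a subgradient. The symbols $O$ and $\asymp$ hide only numerical constants.

\paragraph{Objective.}
We minimize $F=f+r$ over a nonempty closed convex set $\X\subseteq\R^d$, where $f,r:\R^d\to\R$ are convex.

\paragraph{Assumptions.}
The first two assumptions are in force throughout.

\begin{assumption}\label{obj}
$F$ has a minimizer $x_\star$ on $\X$, with value $F_\star$. For some $\mu\ge0$ and all $x\in\X$, $\lambda\in[0,1]$,
\[
F(\lambda x_\star+(1-\lambda)x)+\tfrac{\mu}{2}\lambda(1-\lambda)\|x-x_\star\|^2\le\lambda F_\star+(1-\lambda)F(x).
\]
\end{assumption}

Write $\Delta(x)=F(x)-F_\star$. Bounding the first term below by $F_\star$, dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives
\begin{equation}\label{growth}
\Delta(x)\ge\tfrac\mu2\|x-x_\star\|^2,\qquad x\in\X.
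\end{equation}

\begin{assumption}\label{noise}
At $x\in\X$ the oracle returns $\nabla f(x)+\xi$, where, for some $p\in(1,2]$ and $0\le\sigma_s\le\sigma_l$,
\[
\E\xi=0,\qquad \E\|\xi\|^p\le\sigma_l^p,\qquad \E|\langle u,\xi\rangle|^p\le\sigma_s^p\quad\text{for all }\|u\|\le1.
\]
The constants $\sigma_s,\sigma_l$ are both positive or both zero.
\end{assumption}

Each result uses one of the next two assumptions. To treat them together, we put $L=0$ when using Assumption \ref{lip} and $G=0$ when using Assumption \ref{smo}.

\begin{assumption}\label{lip}
$\|\nabla f(x)\|\le G$ on $\X$.
\end{assumption}

\begin{assumption}\label{smo}
$\nabla f$ is $L$-Lipschitz on $\X$, and a bound $G_1\ge\|\nabla f(x_1)\|$ is known at the initial point $x_1$.
\end{assumption}

\section{Last-Iterate Convergence of Clipped-SGD}

Given $x_1\in\X$, Clipped-SGD draws a fresh oracle answer $g_t$ at $x_t$ for each $t\in[T]$ and sets
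\begin{equation}\label{alg}
x_{t+1}=\operatorname*{argmin}_{x\in\X}\Big\{r(x)+\langle\operatorname{clip}_{\tau_t}(g_t),x\rangle+\frac{\|x-x_t\|^2}{2\eta_t}\Big\}.
\end{equation}
Here $\eta_t,\tau_t>0$, and $\operatorname{clip}_\tau$ is the projection onto the ball of radius $\tau$ about the origin.

Fix $\delta\in(0,1]$. Let $D=\|x_1-x_\star\|$ and $\ell=\ln(3/\delta)\ge1$. The parameters and rates of \cite{liu} are expressed through
\begin{gather*}
\varphi_\star=\max\Big\{\frac{\sigma_l}{\sigma_s}\ell,\ \frac{\sigma_l^2}{\sigma_s^2}\mathbf 1[p<2]\Big\},\qquad
\tau_\star=\frac{\sigma_l}{\varphi_\star^{1/p}},\qquad
\varphi(\Gamma,n)=\min\Big\{\varphi_\star,\sqrt{\varphi_\star n\sigma_l^p/\Gamma^p}\Big\},\\
\Sigma=\sigma_s^{\frac2p-1}\sigma_l^{2-\frac2p}+\sigma_s^{\frac1p}\sigma_l^{1-\frac1p}\ell^{1-\frac1p}.
\end{gather*}
We read $\varphi(0,n)=\varphi_\star$, and all four quantities are zero if $\sigma_l=0$. Each theorem specifies a gradient scale $\bar G$, and we abbreviate $\bar\varphi=\varphi(\bar G,T)$. This is the constant called $\varphi_{\mathrm{lip}}$ or $\varphi_{\mathrm{smo}}$ in \cite{liu}.

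\subsection{General Convex Optimization}

Here $\mu=0$ and $T\ge1$.

\subsubsection{Lipschitz Objectives}

\begin{thm}\label{t1}
Under Assumption \ref{lip}, let $\bar G=G$, $\tau_t=\max\{2G,\tau_\star T^{1/p}\}$, and
\[
\eta_t=\eta_\star(T-t+1),\qquad \eta_\star=\frac{D}{T\max\{(\bar\varphi+\ell)G,\ G\sqrt T,\ \Sigma T^{1/p}\}}.
\]
With probability at least $1-\delta/3$,
\[
F(x_{T+1})-F_\star=O\Big(\frac{(\bar\varphi+\ell)GD}{T}+\frac{GD}{\sqrt T}+\frac{\Sigma D}{T^{1-1/p}}\Big).
\]
\end{thm}

\subsubsection{Smooth Objectives}

\begin{thm}\label{t2}
Fix any numerical constant $C\ge1$. Under Assumption \ref{smo}, let $\bar G=LD+G_1$, $\tau_t=\max\{2L\|x_t-x_1\|+2G_1,\tau_\star T^{1/p}\}$, and
\[
\eta_t=\eta_\star(T-t+1),\qquad \eta_\star=\frac{D}{T\max\{8\sqrt C(\bar\varphi+\ell)\bar G,\ \Sigma T^{1/p}\}}.
\]
With probability at least $1-\delta/3$,
\[
F(x_{T+1})-F_\star=O\Big(\frac{(\bar\varphi+\ell)(LD+G_1)D}{T}+\frac{\Sigma D}{T^{1-1/p}}\Big).
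\]
\end{thm}

In \cite{liu}, $C$ is a particular constant arising from the concentration argument. Our proof covers that value and also $C=1$.

\subsection{Strongly Star-Convex Optimization}

Here $\mu>0$, $T\ge2$, $S=\lceil T/2\rceil$ and $\kappa=L/\mu$.

\subsubsection{Lipschitz Objectives}

\begin{thm}\label{t3}
Under Assumption \ref{lip}, let $\bar G=G$ and
\[
(\eta_t,\tau_t)=\begin{cases}
\big(\frac6{\mu t},\ \max\{2G,\tau_\star t^{1/p}\}\big),&t\le S,\\[3pt]
\big(\frac{T-t+1}{\mu T^2},\ \max\{2G,\tau_\star\lfloor T/2\rfloor^{1/p}\}\big),&t>S.
\end{cases}
\]
With probability at least $1-\delta/3$,
\[
F(x_{T+1})-F_\star=O\Big(\frac{\mu D^2}{T^6}+\frac{(\bar\varphi^2+\ell^2)G^2}{\mu T^2}+\frac{G^2}{\mu T}+\frac{\Sigma^2}{\mu T^{2-2/p}}\Big).
\]
\end{thm}

\subsubsection{Smooth Objectives}

\begin{thm}\label{t4}
Under Assumption \ref{smo}, suppose, as in \cite{liu}, that $\X$ has diameter at most $2G_1/\mu$. Let $\bar G=(1+\kappa)G_1$ and
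\[
(\eta_t,\tau_t)=\begin{cases}
\big(\frac6{\mu(t+12\kappa)},\ \max\{2L\|x_t-x_1\|+2G_1,\tau_\star[T(T+\kappa)]^{1/(2p)}\}\big),&t\le S,\\[3pt]
\big(\frac{T-t+1}{\mu T(T+\kappa)},\ \max\{2(1+2\kappa)G_1,\tau_\star\lfloor T/2\rfloor^{1/p}\}\big),&t>S.
\end{cases}
\]
With probability at least $1-\delta/3$,
\[
F(x_{T+1})-F_\star=O\Big(\frac{(\bar\varphi^2+\ell^2)(1+\kappa)^2G_1^2}{\mu T^2}+\frac{\Sigma^2}{\mu[T(T+\kappa)]^{1-1/p}}\Big).
\]
\end{thm}

\section{Main Idea in the Analysis}

All four theorems use thresholds of the form
\begin{equation}\label{tau}
\tau_t=\max\{2\Gamma_t,\tau_\star n_t^{1/p}\},\qquad \Gamma_t\ge\|\nabla f(x_t)\|,
\end{equation}
where $n_t>0$ is deterministic and $\Gamma_t$ is predictable, that is, known before $g_t$ is drawn. The scale of the error accumulated over $n$ steps with such a threshold will be
\[
K(\Gamma,n)=(\varphi(\Gamma,n)+\ell)\Gamma+\Sigma n^{1/p}.
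\]
Given an integer $0\le S<T$, with $S=0$ in the general convex case, define
\begin{equation}\label{h}
h_{T+1}=0,\qquad
h_t=\begin{cases}h_{t+1}+\eta_t,&t>S,\\(1+\mu\eta_t)h_{t+1},&t\le S,\end{cases}
\qquad a_t=\frac{\eta_t}{\sqrt{h_t}}.
\end{equation}

\begin{prop}\label{master}
Under Assumption \ref{lip} or \ref{smo}, run \eqref{alg} with thresholds \eqref{tau} and deterministic stepsizes satisfying $2L\eta_t\le1$. Put $K_t=\max\{1,T/n_t\}K(\Gamma_t,n_t)$. Suppose that a constant $B>0$ satisfies, almost surely,
\begin{equation}\label{cond}
9a_t^2(K_t^2+G^2T)\le B+\frac{\|x_t-x_\star\|^2}{2h_1},\qquad t\in[T].
\end{equation}
Then $\Delta(x_{T+1})\le e^{11}(B+D^2/h_1)$ with probability at least $1-\delta/3$.
\end{prop}

\paragraph{The potential.}
For $t\le S$ let $y_t=x_\star$. For $S<t\le T$ let $y_t$ minimize $\Delta(y)+\|x_t-y\|^2/(2h_t)$ over $y\in\X$. This proximal point depends continuously on $x_t$, so it is predictable. Define
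\begin{equation}\label{U}
P_t=\Delta(y_t)+\frac{\|x_t-y_t\|^2}{2h_t}\quad(t\le T),\qquad
P_{T+1}=\Delta(x_{T+1}),\qquad
U_t=P_t+B+\frac{\|x_t-x_\star\|^2}{2h_1}.
\end{equation}
For $t>S$, $P_t$ is a shrinking Moreau envelope as in \cite{gs,cr}. Comparison with $y=x_\star$ shows that $P_t\le\|x_t-x_\star\|^2/(2h_t)$ for every $t\le T$. Hence
\begin{equation}\label{ends}
U_1\le B+D^2/h_1,\qquad \Delta(x_{T+1})\le U_{T+1}.
\end{equation}

\paragraph{Relative increments.}
Let $\varepsilon_t=\operatorname{clip}_{\tau_t}(g_t)-\nabla f(x_t)$. Lemma \ref{potential} bounds $U_{t+1}-U_t$ by quadratic terms and a linear term $2a_t\langle w_t,\varepsilon_t\rangle$. Neither $w_t$ nor, in Theorem \ref{t2}, $\varepsilon_t$ has a useful deterministic bound. This is the circularity described in the introduction.

Both factors are, however, controlled by $\sqrt{U_t}$. For $w_t$ this follows from the definition of the potential, and for $a_t\varepsilon_t$ it follows from \eqref{cond}. Dividing by $U_t$ therefore gives an estimate that holds at every state:
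\begin{equation}\label{moment}
\E_{t-1}\big[U_{t+1}^{\ell/4}\big]\le e^{7\ell/(4T)}\,U_t^{\ell/4},
\end{equation}
where $\E_{t-1}$ conditions on the first $t-1$ samples. The proposition follows from \eqref{moment} by Markov's inequality.

Appendix \ref{A} checks \eqref{cond} for the four schedules. Appendix \ref{B} proves the proposition.

\section{Conclusion and Limitations}

The four last-iterate theorems of \cite{liu} follow from one moment recursion, which also spans both stages of the strongly star-convex schedules.

The multiplicative argument gives a large numerical constant, which we have not optimized. In the settings they cover, the explicit constants of \cite{jiang} are smaller. We also inherit the need to know $T$, $p$ and the other problem parameters. Finally, this paper concerns upper bounds only. For the lower bounds against which the rates should be compared, see \cite{refined,jiang}.

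\appendix

\section{Proofs of the Theorems}\label{A}

We use two elementary facts. First, $\varphi(\Gamma,n)$ is nonincreasing in $\Gamma$, while $K(\Gamma,n)$ is nondecreasing in both arguments because $p\le2$. Thus, for $s\ge0$,
\begin{equation}\label{K}
K(\Gamma,n)\le K(\bar G,N)+(\varphi(\bar G,N)+\ell)s\qquad\text{if }\Gamma\le\bar G+s\text{ and }n\le N.
\end{equation}
Second, if $\eta_t=\eta(T-t+1)$ for all $t>S$, then for these $t$,
\begin{equation}\label{linear}
h_t=\tfrac\eta2(T-t+1)(T-t+2),\qquad a_t^2\le2\eta.
\end{equation}

\subsection{General Convex Optimization}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Take $S=0$ and $n_t=T$. Let $\Gamma_t=G$ in Theorem \ref{t1} and $\Gamma_t=L\|x_t-x_1\|+G_1$ in Theorem \ref{t2}. Write $\bar K=K(\bar G,T)$. In both cases,
\[
\|\nabla f(x_t)\|\le\Gamma_t\le\bar G+L\|x_t-x_\star\|,\qquad
\eta_\star T(\bar\varphi+\ell)L\le\frac18,\qquad
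\eta_\star\asymp\frac{D}{T(\bar K+G\sqrt T)}.
\]
In particular, $2L\eta_t\le1$. By \eqref{K}, $K_t\le\bar K+(\bar\varphi+\ell)L\|x_t-x_\star\|$. Using \eqref{linear} and $(\alpha+\beta)^2\le3\alpha^2+\frac32\beta^2$, we obtain
\[
9a_t^2(K_t^2+G^2T)\le54\eta_\star(\bar K^2+G^2T)+\frac{27}{64}\cdot\frac{\|x_t-x_\star\|^2}{\eta_\star T^2}.
\]
Since $\eta_\star T^2/2\le h_1\le\eta_\star T^2$, condition \eqref{cond} holds with $B=54\eta_\star(\bar K^2+G^2T)$. Proposition \ref{master} now gives
\[
\Delta(x_{T+1})=O\Big(B+\frac{D^2}{\eta_\star T^2}\Big)=O\Big(\frac{D(\bar K+G\sqrt T)}{T}\Big).
\]
Substituting $\bar K=(\bar\varphi+\ell)\bar G+\Sigma T^{1/p}$ proves both theorems.
\end{proof}

\subsection{Strongly Star-Convex Optimization}

\begin{proof}[Proof of Theorems \ref{t3} and \ref{t4}]
The stepsizes of Theorem \ref{t3} are those of Theorem \ref{t4} with $\kappa=0$, and both schedules satisfy $2L\eta_t\le1$. Put $N=\sqrt{T(T+\kappa)}$. The thresholds have the form \eqref{tau} with $n_t\le N$ and $\Gamma_t\le2\bar G$. In Theorem \ref{t4} this uses the diameter bound, which gives
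\[
\|\nabla f(x_t)\|\le L\|x_t-x_1\|+G_1\le(1+2\kappa)G_1.
\]
Hence $K(\Gamma_t,n_t)\le2K(\bar G,N)$ by \eqref{K}.

By \eqref{linear}, $a_t^2\le2/(\mu N^2)$ for $t>S$, and $h_{S+1}\asymp T^2/(\mu N^2)$. For $t\le S$ the product defining $h_t$ telescopes:
\[
\frac{h_t}{h_{S+1}}=\prod_{j=t}^{S}\frac{j+12\kappa+6}{j+12\kappa}
=\prod_{i=0}^{5}\frac{S+1+12\kappa+i}{t+12\kappa+i}\asymp\Big(\frac{T+\kappa}{t+\kappa}\Big)^6.
\]
It follows that
\[
a_t^2\asymp\frac1{\mu N^2}\Big(\frac{t+\kappa}{T+\kappa}\Big)^4\quad(t\le S),\qquad
\frac{D^2}{h_1}\asymp\frac{\mu D^2(1+\kappa)^6}{T(T+\kappa)^5}.
\]
We have $n_t\ge T/3$ except in the first stage of Theorem \ref{t3}, where $n_t=t$ and $\kappa=0$. In every case, therefore, $a_t^2\max\{1,T/n_t\}^2=O(1/(\mu N^2))$. So \eqref{cond} holds with
\[
B=O\Big(\frac{K(\bar G,N)^2+G^2T}{\mu N^2}\Big)
=O\Big(\frac{(\bar\varphi+\ell)^2\bar G^2}{\mu T^2}+\frac{\Sigma^2}{\mu N^{2-2/p}}+\frac{G^2}{\mu T}\Big),
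\]
where we used $N\ge T$ and $\varphi(\bar G,N)/N\le\bar\varphi/T$.

In Theorem \ref{t3}, $D^2/h_1\asymp\mu D^2/T^6$. In Theorem \ref{t4}, $D\le2G_1/\mu$ gives $D^2/h_1=O(\bar G^2/(\mu T^2))$, and $G=0$ by convention. Proposition \ref{master} yields both bounds.
\end{proof}

\section{Theoretical Analysis}\label{B}

\subsection{One Step of the Algorithm}

We begin with the standard inequality for a proximal step with an inexact gradient.

\begin{lem}\label{descent}
If $2L\eta_t\le1$, then for every $y\in\X$,
\[
\eta_t(F(x_{t+1})-F(y))+\tfrac12\|x_{t+1}-y\|^2
\le\tfrac12\|x_t-y\|^2+\eta_t\langle\varepsilon_t,y-x_t\rangle+\eta_t^2(\|\varepsilon_t\|^2+4G^2).
\]
\end{lem}

\begin{proof}
Let $s=\|x_{t+1}-x_t\|$. The function minimized in \eqref{alg} is $1/\eta_t$-strongly convex, so
\[
r(x_{t+1})-r(y)+\langle\nabla f(x_t)+\varepsilon_t,x_{t+1}-y\rangle\le\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2-s^2}{2\eta_t}.
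\]
Convexity of $f$, together with Assumption \ref{lip} or \ref{smo}, gives
\[
f(x_{t+1})-f(y)-\langle\nabla f(x_t),x_{t+1}-y\rangle\le2Gs+\frac L2s^2\le4\eta_tG^2+\frac{s^2}{4\eta_t},
\]
where the last step uses that one of $G,L$ is zero. Add the two inequalities and apply $\langle\varepsilon_t,x_t-x_{t+1}\rangle\le\eta_t\|\varepsilon_t\|^2+s^2/(4\eta_t)$.
\end{proof}

\begin{lem}\label{potential}
If $2L\eta_t\le1$, there is a predictable vector $w_t$ with $\|w_t\|^2\le U_t$ such that
\[
U_{t+1}\le U_t+2a_t\langle w_t,\varepsilon_t\rangle+2a_t^2\|\varepsilon_t\|^2+8a_t^2G^2.
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{env}
P_{t+1}\le\Delta(y_t)+\frac1{h_t}\Big[\eta_t(F(x_{t+1})-F(y_t))+\tfrac12\|x_{t+1}-y_t\|^2\Big].
\end{equation}
If $t\le S$, then $y_t=x_\star$ and
\[
P_{t+1}\le\frac{\|x_{t+1}-x_\star\|^2}{2h_{t+1}}=(1+\mu\eta_t)\frac{\|x_{t+1}-x_\star\|^2}{2h_t},
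\]
so \eqref{env} follows from \eqref{growth}. If $t>S$, put $\lambda=\eta_t/h_t$, so that $h_{t+1}=(1-\lambda)h_t$. For $t<T$, test the minimum defining $P_{t+1}$ at $(1-\lambda)y_t+\lambda x_{t+1}$. By convexity,
\[
P_{t+1}\le(1-\lambda)\Delta(y_t)+\lambda\Delta(x_{t+1})+(1-\lambda)\frac{\|x_{t+1}-y_t\|^2}{2h_t}.
\]
For $t=T$ we have $\lambda=1$, and this holds by definition. It implies \eqref{env}.

Now bound the bracket in \eqref{env} by Lemma \ref{descent} with $y=y_t$. Bound the last term of $U_{t+1}$ by the same lemma with $y=x_\star$, dropping $\eta_t\Delta(x_{t+1})\ge0$. Since $h_t\le h_1$, the sum of these bounds gives the claim with
\[
w_t=\frac{\sqrt{h_t}}2\Big(\frac{y_t-x_t}{h_t}+\frac{x_\star-x_t}{h_1}\Big),\qquad
\|w_t\|^2\le\frac{\|x_t-y_t\|^2}{2h_t}+\frac{\|x_t-x_\star\|^2}{2h_1}\le U_t.\qedhere
\]
\end{proof}

\subsection{One Clipped Sample}

\begin{lem}\label{clip}
Let $g=m+\xi$, where $m$ is fixed, $\|m\|\le\Gamma$, and $\xi$ satisfies Assumption \ref{noise}. Let $\tau=\max\{2\Gamma,\tau_\star n^{1/p}\}>0$, $\varepsilon=\operatorname{clip}_\tau(g)-m$ and $K=K(\Gamma,n)$. If $\|u\|\le1$ and $0\le cK\le\frac13$, then $Y=c\langle u,\varepsilon\rangle+c^2\|\varepsilon\|^2$ satisfies
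\[
\E e^{\ell Y/2}\le\exp\Big(\frac{9\ell cK}{2n}\Big).
\]
\end{lem}

\begin{proof}
If $\sigma_l=0$, then $\varepsilon=0$ almost surely. Otherwise set
\[
\rho=\tfrac32\tau,\qquad q=(2\sigma_l/\tau)^p,\qquad b=\sigma_sq^{1-1/p}+\Gamma q,\qquad v=\sigma_l^p\rho^{2-p}.
\]

\emph{Moments of the error.} Clipping is nonexpansive and fixes $m$, so $\|\varepsilon\|\le\min\{\rho,\|\xi\|\}$. Hence $\E\|\varepsilon\|^2\le v$.

Write $\operatorname{clip}_\tau(g)=(1-\theta)g$. We may take $0\le\theta\le\mathbf 1_A$, where $A=\{\|\xi\|>\tau/2\}$ has probability at most $q$. Then $\varepsilon=(1-\theta)\xi-\theta m$. Since $\E\xi=0$, H\"older's inequality gives
\[
\E\langle u,\varepsilon\rangle=-\E[\theta\langle u,\xi+m\rangle]\le b.
\]
Also $|\langle u,\varepsilon\rangle|\le\min\{\rho,\ |\langle u,\xi\rangle|+\Gamma\mathbf 1_A\}$. Using $2\sigma_s\le\tau q^{1/p}$ and $2\Gamma\le\tau$, we get
\[
\E\langle u,\varepsilon\rangle^2\le\rho^{2-p}\,2^{p-1}(\sigma_s^p+\Gamma^pq)\le\rho^{2-p}\tau^{p-1}b\le\rho b.
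\]

\emph{Comparison with $K$.} The definition of $\varphi_\star$ gives
\[
\ell\tau_\star\le\Sigma,\qquad \sigma_s\varphi_\star^{1-1/p}\le\Sigma,\qquad \sqrt{\varphi_\star}\,\tau_\star=\sigma_l\varphi_\star^{1/2-1/p}\le\Sigma.
\]
The first bound uses $\varphi_\star\ge\ell\sigma_l/\sigma_s$. The second follows by substituting each entry of the maximum. The third uses $\varphi_\star\ge\sigma_l^2/\sigma_s^2$ if $p<2$, and is immediate if $p=2$.

Let $\varphi=\varphi(\Gamma,n)$. Then $n(\sigma_l/\tau)^p\le\min\{\varphi_\star,n\sigma_l^p/\Gamma^p\}\le\varphi\le\varphi_\star$, and so $nq\le4\varphi$. Together with $2\sqrt\varphi\le\varphi+\ell$, these facts yield
\begin{align*}
\ell\rho&\le\max\{3\ell\Gamma,\ \tfrac32\Sigma n^{1/p}\}\le3K,\\
nb&=\sigma_s(nq)^{1-1/p}n^{1/p}+\Gamma nq\le2\Sigma n^{1/p}+4\varphi\Gamma\le4K,\\
nv&\le\tfrac32\varphi\tau^2\le\tfrac32\max\{2\sqrt\varphi\,\Gamma,\ \Sigma n^{1/p}\}^2\le\tfrac32K^2.
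\end{align*}

\emph{The exponential moment.} Put $M=cb+c^2v$. Since $cK\le\frac13$, we have $M\le9cK/(2n)$ and $c\rho\le1/\ell\le1$. Therefore
\[
|Y|\le2/\ell,\qquad \E Y\le M,\qquad \E Y^2\le2c^2\rho b+2c^4\rho^2v\le2M/\ell.
\]
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E e^{\ell Y/2}\le1+\ell M\le e^{\ell M}$.
\end{proof}

\subsection{Proof of Proposition \ref{master}}

\begin{proof}
Since $U_t\ge B>0$, we can define the predictable quantities $c_t=a_t/\sqrt{U_t}$ and $u_t=w_t/\sqrt{U_t}$, with $\|u_t\|\le1$. The right side of \eqref{cond} is at most $U_t$, so
\[
c_tK(\Gamma_t,n_t)\le\tfrac13\min\{1,n_t/T\},\qquad 8c_t^2G^2\le1/T.
\]
Let $Y_t=c_t\langle u_t,\varepsilon_t\rangle+c_t^2\|\varepsilon_t\|^2$. Lemma \ref{potential} and Lemma \ref{clip}, the latter applied conditionally on the past, give
\[
\frac{U_{t+1}}{U_t}\le1+2Y_t+\frac1T\le e^{2Y_t+1/T},\qquad \E_{t-1}e^{\ell Y_t/2}\le e^{3\ell/(2T)}.
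\]
Raising the first inequality to the power $\ell/4$ and using the second proves \eqref{moment}. Hence $\E U_{T+1}^{\ell/4}\le e^{7\ell/4}U_1^{\ell/4}$. By Markov's inequality,
\[
\Pr\big[U_{T+1}>e^{11}U_1\big]\le e^{7\ell/4-11\ell/4}=e^{-\ell}=\delta/3.
\]
Together with \eqref{ends}, this completes the proof.
\end{proof}

\end{document}
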